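\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bbm}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbbm{1}}

\begin{document}

\title{The Compression-Prediction Theorem\\for the Batch $\alpha$-Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when universal compression implies batch universal prediction under the R\'enyi divergence of order $\alpha>1$. For every class of sources, we bound the minimax batch $\alpha$-regret in terms of the minimax R\'enyi redundancy alone. The bound is the best possible, up to constants, for every regularly varying growth of the exponentiated redundancy. In particular, a redundancy of $\frac d2\log m+O(1)$ on $m$ batches guarantees a regret that vanishes uniformly in the batch length if and only if $d<2\alpha/(\alpha-1)$. This critical dimension has no counterpart for the Kullback-Leibler divergence, where any sublinear redundancy suffices. Finally, we find the optimal exponent when redundancy and regret are measured at different orders.
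\end{abstract}

\section{Introduction}

Prediction and compression have been studied side by side since Shannon's experiments on printed English~\cite{shannon}. Under logarithmic loss, the two are tied together by a simple inequality. Suppose that $m$ independent observations from any source in a class can be encoded with average redundancy $r_1(m)$. Then, after $n$ training observations, a new one can be predicted with average regret at most
\begin{equation}
\label{eq:yb-intro}
\frac{r_1(n+1)}{n+1}.
\end{equation}
This is due to Barron, Yang and Catoni~\cite{barron,yang,catoni}. It needs no assumption on the class, and it shows that \emph{any} sublinear redundancy makes prediction possible. It has become a standard tool for bounding prediction risks, see e.g.~\cite{han}.

In \emph{batch universal prediction}~\cite{batch}, each observation is a whole sequence, or batch, of $\ell$ symbols, as in the training of language models. The set of possible batches is enormous, and so it matters that~\eqref{eq:yb-intro} does not involve its size. However, the average regret says little about rare batches on which a predictor fails badly. To control those, one can replace the average with an exponential moment, in the spirit of Campbell~\cite{campbell}. This leads to the R\'enyi divergence of order $\alpha>1$. For compression, the result is the R\'enyi redundancy $r_\alpha(m)$, which equals a maximal Sibson's mutual information~\cite{yagli,alphanml}. For prediction, it is the batch $\alpha$-regret of Bondaschi and Gastpar~\cite{source,journal}, who proved that its minimax value $C_\alpha(n)$ is a maximal \emph{conditional} Sibson's mutual information. Their theorem identifies the optimal predictor. It leaves open whether, and how fast, training drives the regret to zero. The proof of~\eqref{eq:yb-intro} is of no direct help, since it rests on the chain rule, which fails for $\alpha>1$.

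In this paper, we find the inequality that takes the place of~\eqref{eq:yb-intro}. With $\beta=\alpha/(\alpha-1)$, every class of sources satisfies
\begin{equation}
\label{eq:main-intro}
C_\alpha(n)\le K\bigg(\sum_{m>n}\frac{e^{r_\alpha(m)}}{m^{1+\beta}}\bigg)^{1/\beta},
\end{equation}
where $K$ depends only on $\alpha$. Here the redundancy enters exponentially, and all sample sizes beyond $n$ contribute. Both features are necessary: for every regularly varying bound on $e^{r_\alpha(m)}$, we construct classes that attain~\eqref{eq:main-intro} up to a constant if the series converges, and whose regret stays bounded away from zero if it diverges. Hence, the familiar redundancy $\frac d2\log m$ guarantees successful prediction exactly when $d<2\beta$. For the $\chi^2$-divergence, the critical dimension is four. We also treat redundancies of any other order, from the average redundancy to the worst-case one.

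To our knowledge, no bound on the decay of $C_\alpha(n)$ in terms of redundancy alone was known for any $\alpha>1$. The closest results concern the $\chi^2$-risk over all distributions on a given alphabet~\cite{kamath,louati}, and they depend on the alphabet size. Our simplest lower bound uses a class that appears in~\cite{mourtada,louati}. Our predictor first localizes the source and then protects itself against the remaining candidates, a plan that is used in~\cite{compton} for the Kullback-Leibler divergence and finite or convex classes. The main new ingredient is Lemma~\ref{lem:cover}, which bounds the cost of this protection by the redundancy.

\section{Batch $\alpha$-Regret and R\'enyi Redundancy}

Let $\mathcal X$ be a finite alphabet, and let $\mathcal P=\{p_\theta:\theta\in\Theta\}$ be an arbitrary class of distributions on the set of batches $\mathcal Y=\mathcal X^\ell$. The training batches $X^n=(X_1,\dots,X_n)$ and the test batch $Y$ are independent with law $p_\theta$, and $p_\theta^m$ denotes the law of $m$ independent batches. Logarithms are natural, and $|\sigma|$ is the total mass of a measure $\sigma$. The R\'enyi divergence is $D_\gamma(p\|q)=\frac1{\gamma-1}\log\sum_y p(y)^\gamma q(y)^{1-\gamma}$, extended by continuity to $D_1=D$ and $D_\infty$.

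Throughout, we fix $1<\alpha<\infty$ and set
\begin{equation}
\beta\triangleq\frac{\alpha}{\alpha-1},\qquad\text{so that}\quad(\alpha-1)(\beta-1)=1.
\end{equation}
The letters $K$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha$. They never depend on $n$, $\ell$, $\mathcal X$ or $\mathcal P$.

\begin{dfn}[Batch $\alpha$-regret \cite{source}]
The batch $\alpha$-regret of a predictor $\hat p(y|x^n)$ is
\begin{equation}
R_\alpha(\hat p,\theta)\triangleq\frac1{\alpha-1}\log\E_\theta\bigg[\Big(\frac{p_\theta(Y)}{\hat p(Y|X^n)}\Big)^{\alpha-1}\bigg],
\end{equation}
and its minimax value is $C_\alpha(n)\triangleq\inf_{\hat p}\sup_\theta R_\alpha(\hat p,\theta)$.
\end{dfn}

\begin{dfn}[R\'enyi redundancy \cite{yagli,alphanml}]
For $1\le\gamma\le\infty$, the minimax redundancy of order $\gamma$ on $m$ batches is
\begin{equation}
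r_\gamma(m)\triangleq\min_Q\sup_\theta D_\gamma(p_\theta^m\|Q),
\end{equation}
where $Q$ ranges over the distributions on $\mathcal Y^m$.
\end{dfn}

The redundancy is nondecreasing in both $m$ and $\gamma$. Moreover, $C_\alpha(n)\le r_\alpha(1)$, since a predictor may ignore its training data.

We use~\eqref{eq:yb-intro} in the following form. For $n\ge0$, let $Q$ be the equal mixture of the uniform distribution and a distribution attaining $r_1(n+1)$. Let $q(\cdot|x^n)$ be the average of the conditional laws $Q(X_{i+1}=\cdot\,|\,x^i)$ over $0\le i\le n$. Then $q$ is strictly positive, and convexity and the chain rule give
\begin{equation}
\label{eq:yb}
\E_\theta D\big(p_\theta\,\|\,q(\cdot|X^n)\big)\le\frac{r_1(n+1)+1}{n+1}\quad\text{for all }\theta.
\end{equation}
Our predictors add a small measure $\sigma$ to such a $q$. The next lemma reduces their analysis to the batches whose probability $q$ underestimates by a large factor.

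\begin{lem}
\label{lem:split}
Let $p$ and $q>0$ be distributions on $\mathcal Y$, let $\sigma\ge0$ be a measure, and let $t\ge e^2$. Then,
\begin{equation}
\label{eq:mass}
p(p>tq)\le 2D(p\|q)/\log t.
\end{equation}
Furthermore, $\hat p=(q+\sigma)/(1+|\sigma|)$ satisfies
\begin{multline}
\label{eq:split}
\sum_y p(y)^\alpha\hat p(y)^{1-\alpha}\\
\le(1+|\sigma|)^{\alpha-1}\big[1+\alpha^2t^{\alpha-1}D(p\|q)+T(p,\sigma)\big],
\end{multline}
where
\begin{equation}
T(p,\sigma)\triangleq\sum_{y:\,p(y)>tq(y)}p(y)^\alpha\big(q(y)+\sigma(y)\big)^{1-\alpha}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Write $D(p\|q)=\sum_y q\,\phi(p/q)$, where $\phi(u)=u\log u-u+1\ge0$. For $u>t$ we have $\phi(u)\ge\frac12u\log t$, which gives~\eqref{eq:mass}. Next, for all $u\ge0$,
\begin{equation}
u^\alpha\one\{u\le t\}-1-\alpha(u-1)\le\alpha^2t^{\alpha-1}\phi(u).
\end{equation}
Indeed, the left side is negative for $u>t$. On $(0,t]$, the two sides and their derivatives vanish at $u=1$, and their second derivatives are ordered. Taking $u=p/q$ and averaging over $q$, we obtain $\sum_{p\le tq}p^\alpha q^{1-\alpha}\le1+\alpha^2t^{\alpha-1}D(p\|q)$, and~\eqref{eq:split} follows.
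\end{IEEEproof}

\section{The Compression-Prediction Theorem}

We now state the main result. Through the regret-capacity theorems of~\cite{yagli,alphanml,source}, it can also be read as a bound on a conditional Sibson capacity in terms of unconditional ones, and thus as a substitute for the missing chain rule.

\begin{thm}
\label{thm:main}
Let $\mathcal P$ be any class of distributions on $\mathcal Y$, and let
\begin{equation}
\Lambda(n)\triangleq\bigg(\sum_{m>n}\frac{e^{r_\alpha(m)}}{m^{1+\beta}}\bigg)^{1/\beta}.
\end{equation}
Then, for every $n\ge1$,
\begin{equation}
C_\alpha(n)\le\beta\log\big(1+K\Lambda(n)\big),
\end{equation}
where $K$ depends only on $\alpha$.
\end{thm}

A source may put probability $1/n$ or less on batches that do not occur in training. A single measure $\sigma$ must cover these batches for all sources at once. If this required a large mass, then, at the sample sizes where the rare batches start to appear, they would tell many sources apart. A small redundancy forbids this. The following lemma makes the argument precise.

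\begin{lem}
\label{lem:cover}
Let $q>0$ be a distribution on $\mathcal Y$, let $t\ge e^2$, and let $N\ge1$ be an integer. Define
\begin{equation}
\Theta_N\triangleq\{\theta:\ p_\theta(p_\theta>tq)\le1/N\}.
\end{equation}
Then, there is a measure $\sigma\ge0$ on $\mathcal Y$ such that
\begin{equation}
\label{eq:cover}
|\sigma|+\sup_{\theta\in\Theta_N}T(p_\theta,\sigma)\le K\Big(\frac{t^{2\alpha-2}}N+\Lambda(N)\Big),
\end{equation}
where an empty supremum is zero.
\end{lem}
\begin{IEEEproof}
\emph{Step 1: Reduction to a prior.}
The function $|\sigma|+\sum_\theta w_\theta T(p_\theta,\sigma)$ is continuous and convex in $\sigma\in[0,1]^{\mathcal Y}$, and affine in the finitely supported prior $w$ on $\Theta_N$. By the minimax theorem~\cite{fan}, it is enough to bound it for each fixed $w$, with $\sigma$ depending on $w$. Let
\begin{equation}
v(y)^\alpha=\sum_\theta w_\theta\,p_\theta(y)^\alpha\one\{p_\theta(y)>tq(y)\},
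\end{equation}
and take $\mu=\max\{q,v\}$ and $\sigma=\mu-q$. Then,
\begin{equation}
\Psi\triangleq\sum_\theta w_\theta T(p_\theta,\sigma)=\sum_y v^\alpha\mu^{1-\alpha}\ge\sum_{y:\,v>q}v\ge|\sigma|,
\end{equation}
so we only need to bound $\Psi$. Let $L_\theta=p_\theta/\mu$. Since $L_\theta>t$ implies $p_\theta>tq$, we have at every point
\begin{equation}
\label{eq:norm}
\sum_\theta w_\theta L_\theta^\alpha\one\{L_\theta>t\}\le1.
\end{equation}

\emph{Step 2: Choice of scales.}
Append to every batch an independent uniform variable on $[0,1]$. This changes no likelihood ratio and no divergence, and it lets us choose sets of prescribed probability. For $k\ge0$, let $m_k=2^kN$, and let $s_{\theta,k}$ be the smallest $s\ge0$ such that $p_\theta(L_\theta>s)\le1/m_k$. Notice that $s_{\theta,0}\le t$. Choose sets $B_{\theta,0}\supseteq B_{\theta,1}\supseteq\cdots$ with $p_\theta(B_{\theta,k})=1/m_k$ and
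\begin{equation}
\{L_\theta>s_{\theta,k}\}\subseteq B_{\theta,k}\subseteq\{L_\theta\ge s_{\theta,k}\}.
\end{equation}
Define
\begin{equation}
a_{\theta,k}=\frac{s_{\theta,k}^{\alpha-1}}{m_k},\qquad b_{\theta,k}=\int_{B_{\theta,k}}L_\theta^{\alpha-1}\,dp_\theta .
\end{equation}
For the rest of this step we omit the index $\theta$. The set $B_k\setminus B_{k+1}$ has probability $1/m_{k+1}$, and $s_k\le L\le s_{k+1}$ on it. Therefore,
\begin{equation}
\label{eq:ab}
a_k\le b_k,\qquad \tfrac12a_k\le b_k-b_{k+1}\le a_{k+1}.
\end{equation}
Also, $b_k\to0$ because $L$ is bounded. Since $T(p_\theta,\sigma)$ is the integral of $L^{\alpha-1}$ over a set of probability at most $1/m_0$, we get $T(p_\theta,\sigma)\le b_0\le\sum_i a_i$.

Let $u_k=2^{-k/\alpha}s_k$, so that $a_k=2^{-k/\alpha}u_k^{\alpha-1}/N$. We call $k$ a \emph{record} of $\theta$ if
\begin{equation}
\label{eq:record}
u_k\ge\max\{t^2,u_0,\dots,u_k\}.
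\end{equation}
If $k$ is the last record up to $i$, then $u_i\le u_k$, and hence $a_i\le2^{-(i-k)/\alpha}a_k$. If there is no record up to $i$, then $u_i<t^2$, and hence $a_i\le2^{-i/\alpha}t^{2\alpha-2}/N$. Let $\bar a_\theta$ be the sum of $a_k$ over the records of $\theta$. Summing the geometric series gives
\begin{equation}
\label{eq:psi}
\Psi\le K\Big(\frac{t^{2\alpha-2}}N+\sum_\theta w_\theta\bar a_\theta\Big).
\end{equation}
Now apply $(x+z)^\beta-z^\beta\le\beta x(x+z)^{\beta-1}$ to the successive tails of the sum $\bar a_\theta$. By~\eqref{eq:ab}, the tail starting at $k$ is at most $2b_k$, and so
\begin{equation}
\label{eq:hardy}
\bar a_\theta^{\,\beta}\le K\sum_{k\text{ record of }\theta}a_{\theta,k}\,b_{\theta,k}^{\beta-1}.
\end{equation}

\emph{Step 3: Sources are distinguishable at their records.}
Fix $k$. In this step and the next, $\theta$ and $\tau$ range over the parameters in the support of $w$ that have $k$ as a record. We write $m,s_\theta,B_\theta,a_\theta,b_\theta$ for the quantities with index $k$, and $\theta\succeq\tau$ when $s_\theta\ge s_\tau$. Let $\pi_\theta=w_\theta s_\theta^\alpha$. Since $s_\theta\ge t^2>t$, Equation~\eqref{eq:norm} gives
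\begin{equation}
\label{eq:pack}
\sum_\theta\pi_\theta\one_{B_\theta}\le\sum_\theta w_\theta L_\theta^\alpha\one_{B_\theta}\le1.
\end{equation}
Let $J=\lceil2\alpha\rceil+1$. We claim that, for every $\tau$,
\begin{equation}
\label{eq:alarm}
\sum_{\theta\succeq\tau}\pi_\theta\big(m\,p_\tau(B_\theta)\big)^J\le K_0\triangleq\Big(2+\sum_{j\ge0}2^{-j/J}\Big)^J.
\end{equation}
To see this, partition the space into $\Omega_0=B_{\tau,0}^{\,c}$, the layers $\Omega_i=B_{\tau,i-1}\setminus B_{\tau,i}$ for $1\le i\le k$, and $\Omega_{k+1}=B_{\tau,k}$. For $\theta\succeq\tau$, let $x_i(\theta)=m\,p_\tau(B_\theta\cap\Omega_i)$. Notice that $m\mu(B_\theta)\le1/s_\theta$, and that $\sum_{\theta\succeq\tau}\pi_\theta x_i(\theta)\le m\,p_\tau(\Omega_i)$ by~\eqref{eq:pack}.

On $\Omega_0$ we have $L_\tau\le t$. Hence $x_0(\theta)\le t/s_\theta\le s_\theta^{-1/2}$, and $\sum_{\theta\succeq\tau}\pi_\theta x_0(\theta)^J\le\sum_\theta w_\theta s_\theta^{\alpha-J/2}\le1$.

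For $1\le i\le k$, Equation~\eqref{eq:record} shows that $L_\tau\le s_{\tau,i}\le2^{-(k-i)/\alpha}s_\tau$ on $\Omega_i$. Hence $x_i(\theta)\le2^{-(k-i)/\alpha}$. Since $m\,p_\tau(\Omega_i)=2^{k-i}$,
\begin{equation}
\sum_{\theta\succeq\tau}\pi_\theta x_i(\theta)^J\le2^{-(J-1)(k-i)/\alpha}\,2^{k-i}\le2^{-(k-i)}.
\end{equation}

Finally, $m\,p_\tau(\Omega_{k+1})=1$. Hence $x_{k+1}(\theta)\le1$, and $\sum_{\theta\succeq\tau}\pi_\theta x_{k+1}(\theta)^J\le1$. The claim~\eqref{eq:alarm} now follows from Minkowski's inequality in $L^J(\pi)$.

\emph{Step 4: Comparison with the redundancy.}
We show that
\begin{equation}
\label{eq:scale}
\sum_\theta w_\theta a_\theta b_\theta^{\beta-1}\le Km^{-\beta}e^{r_\alpha((J+1)m)}.
\end{equation}
Consider $(J+1)m$ independent batches, split into a first group $Z_1,\dots,Z_m$ and $J$ further groups of size $m$. Let $V_\theta$ be the event that each of the further groups contains a batch in $B_\theta$. Then,
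\begin{equation}
\Prob_\tau(V_\theta)\le\big(m\,p_\tau(B_\theta)\big)^J,\qquad\Prob_\tau(V_\tau)\ge2^{-J}.
\end{equation}
Define
\begin{equation}
W_\theta=\frac{a_\theta}{b_\theta}\one_{V_\theta}\sum_{i=1}^m(L_\theta^\alpha\one_{B_\theta})(Z_i),\quad H_\tau=\sum_{\theta\succeq\tau}w_\theta W_\theta.
\end{equation}
Fix $\tau$ and $i\le m$. Let $G_i$ be the event that $V_\tau$ occurs and $Z_j\notin B_\tau$ for all $j\ne i$ in the first group. Since $(1-1/m)^{m-1}\ge1/e$, we have $\Prob_\tau(G_i)\ge2c_0$, where $c_0=2^{-J-1}/e$. Let $U_i$ be $\one_{G_i}$ times the sum of the terms of $H_\tau$ that do not involve $Z_i$. The other terms add up to at most $1$, by~\eqref{eq:pack} and $a_\theta\le b_\theta$. Thus $H_\tau\le1+U_i$ on $G_i$.

Outside $B_\tau$ we have $p_\tau\le s_\tau\mu$. Since $\int_{B_\theta}L_\theta^\alpha d\mu=b_\theta$ and $ma_\theta=s_\theta^{\alpha-1}$, it follows that
\begin{align}
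\E_\tau U_i&\le\sum_{\theta\succeq\tau}w_\theta\frac{a_\theta}{b_\theta}\,\Prob_\tau(V_\theta)\,m\int_{B_\theta\setminus B_\tau}L_\theta^\alpha\,dp_\tau\\
&\le\sum_{\theta\succeq\tau}w_\theta s_\theta^{\alpha-1}s_\tau\,\Prob_\tau(V_\theta)\le K_0,
\end{align}
where the last step uses $s_\tau\le s_\theta$ and~\eqref{eq:alarm}. By Markov's inequality, the event $G_i'=G_i\cap\{U_i\le K_0/c_0\}$ has probability at least $c_0$. It is independent of $Z_i$.

Let $K_1=1+K_0/c_0$ and $\tilde W_\tau=W_\tau\one\{H_\tau\le K_1\}$. The $m$ events $G_i'\cap\{Z_i\in B_\tau\}$ are disjoint, and on the $i$-th of them $\tilde W_\tau=(a_\tau/b_\tau)L_\tau(Z_i)^\alpha$. As $\alpha/\beta=\alpha-1$, we obtain
\begin{equation}
\label{eq:gain}
\E_\tau\big[\tilde W_\tau^{1/\beta}\big]\ge c_0\,m\,(a_\tau/b_\tau)^{1/\beta}\,b_\tau.
\end{equation}
On the other hand, at every sample point,
\begin{equation}
\label{eq:trunc}
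\sum_\theta w_\theta\tilde W_\theta\le K_1.
\end{equation}
Indeed, if the sum is nonzero, let $\tau$ have the smallest $s_\tau$ among the parameters with $H_\tau\le K_1$. Then all nonzero terms of the sum appear in $H_\tau$.

We conclude by a change of measure, as in the R\'enyi converse for channel coding~\cite{polyanskiy}. If $Q$ attains $r_\alpha((J+1)m)$, H\"older's inequality gives
\begin{equation}
\Big(\E_\tau\big[\tilde W_\tau^{1/\beta}\big]\Big)^\beta\le e^{r_\alpha((J+1)m)}\,\E_Q\tilde W_\tau .
\end{equation}
Multiplying by $w_\tau$, summing over $\tau$, and using~\eqref{eq:gain} and~\eqref{eq:trunc}, we get~\eqref{eq:scale}.

\emph{Step 5: Sum over the scales.}
By Jensen's inequality, \eqref{eq:hardy} and~\eqref{eq:scale},
\begin{equation}
\Big(\sum_\theta w_\theta\bar a_\theta\Big)^\beta\le K\sum_{k\ge0}m_k^{-\beta}e^{r_\alpha((J+1)m_k)}.
\end{equation}
Since $r_\alpha$ is nondecreasing, the $k$-th term is at most $K$ times the sum of $e^{r_\alpha(m)}m^{-1-\beta}$ over $(J+1)m_k\le m<(J+1)m_{k+1}$. These ranges are disjoint and lie above $N$. Hence $\sum_\theta w_\theta\bar a_\theta\le K\Lambda(N)$, and~\eqref{eq:psi} completes the proof.
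\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
We may assume that $\Lambda=\Lambda(n)$ is finite. Let $r=r_\alpha(n+1)$. Monotonicity of $r_\alpha$ gives $\Lambda^\beta\ge e^r(n+1)^{-\beta}/\beta$, and also $\Lambda(N)^\beta\le\Lambda^\beta+e^rN^{-\beta}/\beta$ for $1\le N\le n$. Therefore,
\begin{equation}
\label{eq:lambda}
e^{r/\beta}\le Kn\Lambda,\qquad\Lambda(N)\le K\frac nN\Lambda .
\end{equation}
Let $J=\lceil2\alpha\rceil+1$ and $t=Je^{2+r/(2\alpha)}$, so that
\begin{equation}
\label{eq:t}
t^{2\alpha-2}\le Kn\Lambda,\qquad r+1\le Kt^{\alpha-1}.
\end{equation}

We first construct the predictor. Form $J$ disjoint groups of $\lfloor n/J\rfloor$ training batches. Let $q_j$ be the predictor in~\eqref{eq:yb} trained on the $j$-th group, and let $q=\frac1J\sum_jq_j$. For each power of two $N$ with $1\le N\le n$, let $\sigma_N$ be the measure that Lemma~\ref{lem:cover} gives for $q$, $t$ and $N$. By~\eqref{eq:lambda} and~\eqref{eq:t}, the right side of~\eqref{eq:cover} is at most $K(n/N)\Lambda$. We take
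\begin{equation}
\sigma=\sum_N\Big(\frac Nn\Big)^2\sigma_N,\qquad\hat p=\frac{q+\sigma}{1+|\sigma|}.
\end{equation}
For all training data, $|\sigma|\le K\Lambda\sum_NN/n\le K\Lambda$.

Now fix $\theta$. Since $r_1(n+1)\le r$, Equation~\eqref{eq:yb} gives $\E_\theta D(p_\theta\|q_j)\le J(r+1)/n$. By convexity the same bound holds for $q$, and so, by~\eqref{eq:t},
\begin{equation}
\label{eq:bulk}
t^{\alpha-1}\E_\theta D(p_\theta\|q)\le K\Lambda .
\end{equation}
Let $\Delta=p_\theta(p_\theta>tq)$. Since $q\ge q_j/J$, Equation~\eqref{eq:mass} with threshold $t/J$ shows that, for every $j$,
\begin{equation}
\Delta\le\frac{2D(p_\theta\|q_j)}{2+r/(2\alpha)}.
\end{equation}
These $J$ upper bounds are independent, and each has mean at most $K/n$. Multiplying them, we find $\E_\theta[(n\Delta)^J]\le K$.

Let $N$ be the largest power of two with $N\le n$ and $\Delta\le1/N$. Then $\theta\in\Theta_N$ and $n/N\le2\max\{1,n\Delta\}$. Since $q+\sigma\ge(N/n)^2(q+\sigma_N)$,
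\begin{equation}
T(p_\theta,\sigma)\le\Big(\frac nN\Big)^{2\alpha-2}T(p_\theta,\sigma_N)\le K\Big(\frac nN\Big)^{2\alpha-1}\Lambda .
\end{equation}
As $2\alpha-1\le J$, this gives $\E_\theta T(p_\theta,\sigma)\le K\Lambda$. Together with~\eqref{eq:bulk} and Lemma~\ref{lem:split}, we obtain $e^{(\alpha-1)R_\alpha(\hat p,\theta)}\le(1+K\Lambda)^\alpha$, which proves the theorem.
\end{IEEEproof}

\section{Lower Bound on the Batch $\alpha$-Regret\\for Compressible Classes}

In this section, we show that Theorem~\ref{thm:main} cannot be improved. As in~\cite{source}, we obtain lower bounds by choosing a prior. For a finitely supported prior $w$, let
\begin{equation}
S(w)\triangleq\sum_y\Big(\sum_\theta w_\theta p_\theta(y)^\alpha\Big)^{1/\alpha},
\end{equation}
so that $\beta\log S(w)$ is Sibson's mutual information between $\theta$ and one batch.

\begin{lem}
\label{lem:lower}
Suppose that there is a distribution $g$ such that $p_\theta\ge\frac n{n+1}g$ for all $\theta$ in the support of $w$. Then,
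\begin{equation}
C_\alpha(n)\ge\beta\log\Big(1+\frac{S(w)-1}e\Big).
\end{equation}
\end{lem}
\begin{IEEEproof}
Given a predictor, let $\xi_\theta(x^n)=\sum_yp_\theta(y)^\alpha\hat p(y|x^n)^{1-\alpha}$. By H\"older's inequality, $\xi_\theta\ge1$ and $\sum_\theta w_\theta\xi_\theta\ge S(w)^\alpha$ at every $x^n$. Since $p_\theta^n\ge g^n/e$,
\begin{equation}
\sum_\theta w_\theta\E_\theta[\xi_\theta-1]\ge\frac1e\big(S(w)^\alpha-1\big).
\end{equation}
It remains to note that $1+(S^\alpha-1)/e\ge(1+(S-1)/e)^\alpha$, by convexity.
\end{IEEEproof}

Below, we label $M+1$ distinct binary batches by $0,1,\dots,M$, taking $\ell$ large enough, and we write $\one_y$ for the point mass at $y$. The simplest example is the \emph{erasure class} (cf.~\cite{mourtada,louati})
\begin{equation}
p_\theta=\frac n{n+1}\one_0+\frac1{n+1}\one_\theta,\qquad1\le\theta\le M.
\end{equation}
The uniform prior has $S(w)=1+(M^{1/\beta}-1)/(n+1)$. Hence, for $M\ge2$,
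\begin{equation}
\label{eq:er-low}
C_\alpha(n)\ge c\min\{1,M^{1/\beta}/n\}.
\end{equation}
To bound the redundancy, let $\epsilon\le\min\{1,m/n\}$ be the probability that $m$ batches are not all $0$. Let $Q$ give mass $\frac12$ to the all-zero sequence, and mass $p_\theta^m(z)/(2M\epsilon)$ to every other sequence $z$ in the support of $p_\theta^m$. The likelihood ratio $p_\theta^m/Q$ equals $2M\epsilon$ with probability $\epsilon$, and is otherwise at most $2$. For $1<\gamma\le\infty$, write $\gamma'=\gamma/(\gamma-1)$, with $\infty'=1$. Then,
\begin{equation}
\label{eq:er-red}
e^{r_\gamma(m)}\le K_\gamma\max\big\{1,\,M\min\{1,m/n\}^{\gamma'}\big\}.
\end{equation}

Recall that $F$ is \emph{regularly varying} of index $\rho$ if $F(\lfloor xm\rfloor)/F(m)\to x^\rho$ for all $x>0$. Powers of $m$ multiplied by powers of $\log m$ are examples.

\begin{thm}
\label{thm:lower}
Let $F:\mathbb N^+\to[1,\infty)$ be nondecreasing and regularly varying, and let
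\begin{equation}
\Lambda_F(n)\triangleq\bigg(\sum_{m>n}\frac{F(m)}{m^{1+\beta}}\bigg)^{1/\beta}\in(0,\infty].
\end{equation}
There are constants $A_0,c>0$, depending only on $\alpha$ and $F$, with the following property. For every $n\ge1$, there is a finite class of binary sources such that $r_\alpha(m)\le\log F(m)+A_0$ for all $m\ge1$, and
\begin{equation}
C_\alpha(n)\ge c\min\{1,\Lambda_F(n)\}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Here constants may depend on $F$. Let $\rho$ be its index. By Potter's bounds~\cite[Theorem 1.5.6]{bingham}, for each $\epsilon>0$ there are $c,K$ such that
\begin{equation}
\label{eq:potter}
c\,(j/m)^{\rho-\epsilon}\le F(j)/F(m)\le K(j/m)^{\rho+\epsilon}
\end{equation}
whenever $j\ge m\ge1$.

Suppose first that $\rho\ne\beta$. Take the erasure class with $M=\lfloor2\min\{F(n),n^\beta\}\rfloor$. For $m\ge n$, we have $M\le2F(m)$. For $m<n$, Equation~\eqref{eq:potter} gives $F(n)(m/n)^\beta\le KF(m)$ if $\rho<\beta$, and $m^\beta\le KF(m)$ if $\rho>\beta$. In all cases, \eqref{eq:er-red} yields $e^{r_\alpha(m)}\le KF(m)$. By~\eqref{eq:er-low}, the regret is at least $c\min\{1,F(n)^{1/\beta}/n\}$. Again by~\eqref{eq:potter}, $F(n)^{1/\beta}/n$ is at least $c\Lambda_F(n)$ if $\rho<\beta$, and at least $c$ if $\rho>\beta$.

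In the critical case $\rho=\beta$, we use rare batches at many scales, and hide them in a common background. For $\theta=1,2,\dots$, let
\begin{equation}
1/\delta_\theta=\min\{m>n:\ 2F(m)\ge\theta\}.
\end{equation}
Then $\delta_1=\delta_2=1/(n+1)$, and for $m>n$ exactly $\lfloor2F(m)\rfloor$ indices have $\delta_\theta\ge1/m$. Summation by parts gives
\begin{equation}
\sum_{\theta\ge1}\delta_\theta^\beta=\sum_{m>n}\lfloor2F(m)\rfloor\big(m^{-\beta}-(m+1)^{-\beta}\big),
\end{equation}
which is at least $c\Lambda_F(n)^\beta$. Each $\delta_\theta^\beta$ is at most $\frac12$, so we can choose $M\ge2$ such that $\lambda=(\sum_{\theta\le M}\delta_\theta^\beta)^{1/\beta}$ satisfies
\begin{equation}
c\min\{1,\Lambda_F(n)\}\le\lambda\le1 .
\end{equation}
For $1\le\theta\le M$, let $w_\theta=(\delta_\theta/\lambda)^\beta$. With $\eta=\frac12(1-2^{-1/\beta})$, define the background distribution by $g(\theta)=\eta\lambda w_\theta$ and $g(0)=1-\eta\lambda$. Our class is
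\begin{equation}
p_\theta=(1-\delta_\theta)\,g+\delta_\theta\one_\theta,\qquad1\le\theta\le M.
\end{equation}

We first bound the regret. We have $\sum_\theta w_\theta^{1/\alpha}\delta_\theta=\lambda$, and $\delta_1\le2^{-1/\beta}\lambda=(1-2\eta)\lambda$. Therefore,
\begin{equation}
S(w)\ge(1-\delta_1)(1-\eta\lambda)+\sum_\theta w_\theta^{1/\alpha}\delta_\theta\ge1+\eta\lambda,
\end{equation}
and Lemma~\ref{lem:lower} gives $C_\alpha(n)\ge c\lambda$.

Next, we bound the redundancy by writing $p_\theta^m=u_\theta+v_\theta$. If $m\delta_\theta>1$, let $u_\theta=0$. Otherwise, expand the product $p_\theta^m$, and let $u_\theta$ collect the terms that contain the factor $\delta_\theta\one_\theta$ at most once. In both cases, $|v_\theta|\le\epsilon_\theta\triangleq\min\{1,m\delta_\theta\}^2$. Consider the measure
\begin{equation}
\nu=m^{\beta-1}g^m+\sum_\theta\epsilon_\theta^{\beta-1}v_\theta .
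\end{equation}
Since $(\alpha-1)(\beta-1)=1$, we have $\sum_zv_\theta^\alpha\nu^{1-\alpha}\le|v_\theta|/\epsilon_\theta\le1$. If $m\delta_\theta\le1$, then
\begin{equation}
u_\theta/g^m\le1+\delta_\theta N_\theta/g(\theta),
\end{equation}
where $N_\theta$ counts the batches equal to $\theta$. Under $g^m$, this count is binomial with mean $mg(\theta)\le m\delta_\theta\le1$, so its $\alpha$-th moment is at most $Kmg(\theta)$. Using $\delta_\theta^\alpha g(\theta)^{1-\alpha}=\eta^{1-\alpha}\lambda$, we obtain
\begin{equation}
\sum_zu_\theta^\alpha\nu^{1-\alpha}\le\frac Km\big(1+m\eta^{1-\alpha}\lambda\big)\le K.
\end{equation}
Thus $\sum_z(p_\theta^m)^\alpha\nu^{1-\alpha}\le K$ for every $\theta$, and the choice $Q=\nu/|\nu|$ gives $e^{r_\alpha(m)}\le K|\nu|$. Finally, by summation by parts and~\eqref{eq:potter},
\begin{align}
|\nu|&\le m^{\beta-1}+\sum_\theta\min\{1,m\delta_\theta\}^{2\beta}\\
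&\le m^{\beta-1}+4\beta m^{2\beta}\sum_{j\ge m}\frac{F(j)}{j^{1+2\beta}}\le KF(m).
\end{align}
\end{IEEEproof}

Combining Theorems~\ref{thm:main} and~\ref{thm:lower} with $C_\alpha(n)\le r_\alpha(1)$, we obtain an exact criterion. We write $\asymp$ for equality up to factors that do not depend on $n$.

\begin{cor}
\label{cor:test}
Let $F$ and $A_0$ be as in Theorem~\ref{thm:lower}, and let $A\ge A_0$. Let $C_\alpha^F(n)$ be the supremum of $C_\alpha(n)$ over all batch lengths and all classes with $r_\alpha(m)\le\log F(m)+A$ for every $m$. Then,
\begin{equation}
C_\alpha^F(n)\asymp\min\{1,\Lambda_F(n)\}.
\end{equation}
In particular, $C_\alpha^F(n)\to0$ if and only if
\begin{equation}
\sum_{m\ge1}\frac{F(m)}{m^{1+\beta}}<\infty .
\end{equation}
\end{cor}

For the redundancy $\frac d2\log m$, the guaranteed regret is of order $n^{d/(2\beta)-1}$ if $d<2\beta$, and of order one if $d\ge2\beta$. At the threshold, the redundancy $\beta\log m-b\log\log m$ gives the order $(\log n)^{(1-b)/\beta}$ if $b>1$, and order one if $b\le1$. These are statements about the worst class with a given redundancy, which depends on $n$. An individual class may be easier to predict.

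The gap between $\alpha=1$ and $\alpha>1$ also appears in familiar classes. A class of $M$ sources has $r_\alpha(m)\le\log M$, so its regret is at most $KM^{1-1/\alpha}/n$. By~\eqref{eq:er-low}, this is tight for $n\ge M^{1-1/\alpha}$, whereas~\eqref{eq:yb-intro} gives $(\log M)/(n+1)$ at order one.

As a second example, consider all first-order Markov sources on a fixed number $k\ge3$ of states, with arbitrary initial distribution. Counting types gives $r_1(m)\le(k^2+k)\log(m\ell+1)$, so $O(\log\ell)$ training batches make the average regret small. Now hide a smaller chain behind a rare event, as in~\cite{han}. The source starts in an absorbing state with probability $n/(n+1)$, and otherwise runs an arbitrary chain on the other $k-1$ states. Then $S(w)=1+(S'(w)-1)/(n+1)$, where $S'$ refers to the smaller chain. The maximal Shannon mutual information between that chain and its parameter is at least $(\frac12(k-1)(k-2)-o(1))\log\ell$~\cite{davisson}, and Sibson's is no smaller. By Lemma~\ref{lem:lower}, a bounded batch $\alpha$-regret requires
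\begin{equation}
n\ge\ell^{\,(k-1)(k-2)/(2\beta)-o(1)} .
\end{equation}

\section{Extension to Redundancies of Other Orders}

Compression guarantees are most often available for the average redundancy ($\gamma=1$) or the worst-case one ($\gamma=\infty$). The next theorem shows what a guarantee of any order $\gamma$ implies for prediction at order $\alpha$.

\begin{thm}
\label{thm:orders}
Let $1<\gamma\le\infty$, $d>0$ and $\kappa=\min\{d/2,\gamma'\}$, and let $A$ be a sufficiently large constant. Over all batch lengths and all classes with
\begin{equation}
r_\gamma(m)\le\frac d2\log m+A\quad\text{for every }m\ge1,
\end{equation}
we have
\begin{equation}
\sup_{\mathcal P}\min\{1,C_\alpha(n)\}\asymp\min\{1,n^{\kappa/\beta-1}\}.
\end{equation}
For $\gamma=1$ and $\kappa=d/2$, the same lower bound holds, and the upper bound holds with any exponent larger than $\kappa/\beta-1$.
\end{thm}
\begin{IEEEproof}
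Here constants may also depend on $\gamma$, $d$, $A$ and the number $\epsilon$ below. For the lower bound, take the erasure class with $M=\lfloor2n^\kappa\rfloor$. Since $M\min\{1,m/n\}^{\gamma'}\le2m^\kappa\le2m^{d/2}$, the claim follows from~\eqref{eq:er-low} and~\eqref{eq:er-red}. For $\gamma=1$, apply this with an order close enough to $1$ that its conjugate exceeds $d/2$. For the upper bound we may assume $\kappa<\beta$, and there are two cases.

\emph{Case 1: $\kappa=d/2$.}
Fix $0<\epsilon<1$. Let $f=r_\gamma$ if $\gamma>1$, and $f=r_1/(1-\epsilon)$ if $\gamma=1$. We show that Lemma~\ref{lem:cover} holds with $\Lambda(N)$ replaced by
\begin{equation}
\tilde\Lambda(N)=\sum_{m>N}\frac{e^{f(m)/\beta}}{m^2}.
\end{equation}
Steps 1--3 of its proof are unchanged. In Step 4, take $J$ groups of $hm$ batches, where $h=\lceil\log(2J/\epsilon)\rceil$. Let $V_\theta$ be the event that every group contains a batch in $B_\theta$, and let $H_\tau=\sum_{\theta\succeq\tau}\pi_\theta\one_{V_\theta}$. Then $\Prob_\tau(V_\tau)\ge1-Je^{-h}\ge1-\epsilon/2$, and $\E_\tau H_\tau\le h^JK_0$ by~\eqref{eq:alarm}. With $K_1=2h^JK_0/\epsilon$, the events $\tilde V_\tau=V_\tau\cap\{H_\tau\le K_1\}$ satisfy
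\begin{equation}
\Prob_\tau(\tilde V_\tau)\ge1-\epsilon,\qquad\sum_\tau\pi_\tau\one_{\tilde V_\tau}\le K_1,
\end{equation}
by Markov's inequality and the argument for~\eqref{eq:trunc}.

Let $Q$ attain $r_\gamma(Jhm)$. For any distribution $P$ and event $V$, data processing gives $Q(V)\ge P(V)^{\gamma'}e^{-D_\gamma(P\|Q)}$ when $\gamma>1$, and $-P(V)\log Q(V)\le D(P\|Q)+\log2$. In either case, $Q(\tilde V_\tau)\ge ce^{-f(Jhm)}$, and hence $\sum_\tau\pi_\tau\le Ke^{f(Jhm)}$. By H\"older's inequality,
\begin{equation}
\sum_\tau w_\tau a_\tau\le\frac1m\Big(\sum_\tau\pi_\tau\Big)^{1/\beta}\le\frac Km\,e^{f(Jhm)/\beta}.
\end{equation}
Summing over $m=m_k$ as in Step 5 gives $\sum_\theta w_\theta\bar a_\theta\le K\tilde\Lambda(N)$, and~\eqref{eq:psi} proves the modified lemma.

Besides Lemma~\ref{lem:cover}, the proof of Theorem~\ref{thm:main} uses only two properties of $r$ and $\Lambda$, namely $r\ge r_1(n+1)$ and~\eqref{eq:lambda}. Both hold for $r=f(n+1)$ and $\tilde\Lambda$, because $\tilde\Lambda(n)\ge e^{r/\beta}/(n+1)$ and $\tilde\Lambda(N)\le\tilde\Lambda(n)+e^{r/\beta}/N$ for $N\le n$. Therefore $C_\alpha(n)\le K\tilde\Lambda(n)$. This is at most $Kn^{\kappa/\beta-1}$ if $\gamma>1$. If $\gamma=1$, it is at most $Kn^{\kappa/(\beta(1-\epsilon))-1}$ for every sufficiently small $\epsilon$.

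\emph{Case 2: $\kappa=\gamma'$.}
In this case $\gamma>\alpha$. Let $q$ be the predictor in~\eqref{eq:yb}, let $Q$ attain $r_\gamma(1)\le A$, and set
\begin{equation}
\lambda=n^{\kappa/\beta-1},\qquad t=e^2n^{\kappa/(2\alpha)},\qquad\sigma=\lambda Q.
\end{equation}
We have $\E_\theta D(p_\theta\|q)\le K(\log t)/n$. Hence $t^{\alpha-1}\E_\theta D(p_\theta\|q)\le Kt^{2\alpha-2}/n\le K\lambda$. By~\eqref{eq:mass}, the probability $\Delta=p_\theta(p_\theta>tq)$ has mean at most $K/n$. Let $\zeta=1-\frac{\alpha-1}{\gamma-1}\in(0,1]$, and notice that $n^{-\zeta}=\lambda^\alpha$. H\"older's inequality gives
\begin{equation}
T(p_\theta,\sigma)\le\lambda^{1-\alpha}e^{(\alpha-1)A}\Delta^\zeta,
\end{equation}
so $\E_\theta T(p_\theta,\sigma)\le K\lambda$ by Jensen's inequality. Lemma~\ref{lem:split} now yields $C_\alpha(n)\le K\lambda$.
\end{IEEEproof}

Thus the critical dimension $2\alpha/(\alpha-1)$ is the same for all orders $1\le\gamma\le\alpha$, and it disappears as soon as $\gamma>\alpha$. In particular, a logarithmic worst-case redundancy always implies $C_\alpha(n)=O(n^{-1/\alpha})$, and for $d\ge2$ it implies no faster rate.

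\end{document}
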